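\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cR}{\mathcal{R}_N}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fl}[1]{\|#1\|_{\flat}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\proof}{\noindent{\bf Proof.}\quad}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{The Price of Whitening in Max-Type Tests of Sparse Alphas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Zhao, Feng and Wang (2024) test the alphas of $N$ securities by whitening the $t$-ratios and taking their maximum. We determine how far the uniform power of this method can be improved by changing the whitening matrix. Over correlation matrices with eigenvalues in a fixed interval $[1/\kappa,\kappa]$, symmetric whitening can shrink the largest entry of a $k$-sparse vector by a factor of order $\sqrt k$. As a result, their uniform consistency theorem fails as stated. For the best whitening matrix the worst-case factor has exact order $1+k/\sqrt N$, and it tends to $\sqrt\kappa$ when $1\ll k\ll\sqrt N$. Suppose that the errors are Gaussian with known correlation, the sample size is $T\gg\log^3N$, and $k\le N^r$ for some $r<1$. Then a nonrandom whitened max-type test can detect every $k$-sparse alternative with an alpha of $C\sqrt{\log N}$ standard errors if and only if $k=O(\sqrt N)$. The upper bounds follow from a matrix theorem: every well-conditioned covariance matrix is whitened exactly by a matrix whose diagonal is bounded away from zero and whose other entries are $O(N^{-1/2})$.
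\end{abstract}

\section{Introduction}

In a linear factor pricing model, the return of security $i$ at time $t$ is
\begin{align}\label{model}
Y_{it}=\alpha_i+\beta_i^\top f_t+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\end{align}
where $f_t$ is a vector of $p$ observed factors. The error vector $\varepsilon_t$ has covariance matrix $\Sigma=(\sigma_{ij})$ and correlation matrix $R$. Whether the factors price all the securities is decided by testing
\begin{align*}
H_0:\alpha=0\quad\text{versus}\quad H_1:\alpha\ne0 .
\end{align*}

For large $N$, most tests are built from the vector $\mathbf t$ of the $t$-ratios of the intercepts. Sum-type tests, such as that of \citet{PY}, aim at dense alternatives. Max-type tests, such as that of \citet{FLLM}, aim at sparse ones. Adaptive tests combine the two. \citet{ZZFW} replace $\mathbf t$ in the max-type test by an estimate of $R^{-1/2}\mathbf t$. Their Theorem~2 asserts consistency, uniformly over all $k$-sparse $\alpha$ with $\max_i|\alpha_i|/\sigma_{ii}^{1/2}\ge C\sqrt{\log N/T}$, when $k=O(N^r)$ and $r<1/4$.

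The symmetric root $R^{-1/2}$ is only one of the \emph{whitening matrices}, the $N\times N$ matrices $W$ with $WRW^\top=I$. Under Gaussian errors all of them give the same null limit. We ask for the best guarantee of the above form that any of them can give. This depends on the largest factor by which $W$ can shrink the maximum norm of a $k$-sparse vector. Its worst-case value over correlation matrices with eigenvalues in $[1/\kappa,\kappa]$ is as follows.
\begin{center}
\begin{tabular}{l|c}
\hline
Transformation & Worst-case factor\\ \hline
None & $1$\\
Symmetric root & $\asymp\sqrt k$\\
Best whitening matrix, $1\le k\le N$ & $\asymp1+k/\sqrt N$\\
Best whitening matrix, $1\ll k\ll\sqrt N$ & $\sqrt\kappa+o(1)$\\ \hline
\end{tabular}
\end{center}
No logarithmic factors are hidden in the table. For Gaussian errors, known $R$, $\log^3N=o(T)$ and $1\ll k\le N^r$ with $r<1$, it has three consequences. The asserted guarantee is false for the symmetric root, whatever the constant $C$. Another whitening matrix makes it true, in the wider range $k=O(\sqrt N)$. Beyond that range, no nonrandom whitening matrix does so. We also show that randomization removes the barrier at $\sqrt N$ but cannot improve the constant $\sqrt\kappa$.

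The known gains from transforming a sparse signal concern a different criterion. \citet{HJ} and \citet{CLX} draw the support at random, and the proof in \citet{ZZFW} applies a lemma for that setting to arbitrary supports. \citet{KG} allow arbitrary supports, but study Euclidean separation under equicorrelated and grouped noise. \citet{KLS} optimize over whitening matrices and find that the symmetric root maximizes the average correlation between the original and whitened variables. To our knowledge, the worst-case problem solved here has not been studied.

The proofs use several earlier ideas. The factor $\lmax(R)^{1/2}$ is the familiar cost of whitening by adding independent noise; see \citet{LF}. Theorem~\ref{flat} is a quantitative relative of the fact that contractions on an infinite-dimensional Hilbert space are weak limits of unitary operators \citep{Halmos}. It is also related to the representation of Gram matrices by bounded functions \citep{KS}, but here the factor must be square and have a large diagonal. We truncate and then correct the error repeatedly, as \citet{LV} do for Kashin representations. The lower bound starts from the observation that a random positive definite matrix has only dense factors, which is due in a closely related form to \citet{BMS}. We pass from dense to sparse vectors by a vertex argument in the style of \citet{BF}; see \citet{RR} for the link between discrepancy and sparse approximation.

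Section~2 states the results. Section~3 describes the least favorable correlation matrices, and Section~4 concludes. The proofs are collected in the Appendix.

\section{Whitened test procedures}

Fix $\kappa>1$, and let $\cR$ be the set of $N\times N$ correlation matrices with eigenvalues in $[1/\kappa,\kappa]$. This is the class in Assumption (A1) of \citet{ZZFW}. Vector norms are written $|\cdot|_q$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{L_1}$ are the spectral norm, the Frobenius norm, the largest absolute entry and the largest absolute row sum. A vector is $k$-sparse if it has at most $k$ nonzero entries. Positive constants $c,C$, and those implicit in $\asymp$, depend only on fixed parameters such as $\kappa$.

\subsection{Choice of the whitening matrix}

Let $\cW(R)=\{W\in\mathbb R^{N\times N}:WRW^\top=I\}$ and
\begin{align*}
K_k(W)=\max\left\{\frac{|x|_\infty}{|Wx|_\infty}:\ x\ne0\text{ is $k$-sparse}\right\}.
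\end{align*}
Let $\|A\|_{[s]}$ be the largest spectral norm of an $s\times s$ submatrix of $A$. The norm
\begin{align*}
\fl A=\max\Big\{\sqrt N\|A\|_{\max},\ \max_{1\le s\le N}(N/s)^{1/4}\|A\|_{[s]}\Big\}
\end{align*}
is bounded when $A$ has entries of order $N^{-1/2}$ and its small submatrices have small norm.

\begin{theorem}\label{flat}
Let $0<\epsilon<1$. For every symmetric $N\times N$ matrix $R$ with eigenvalues in $[1/\kappa,\kappa]$, there is $W\in\cW(R)$ of the form
\begin{align*}
W=aI+\Xi,\qquad 1-\epsilon\le a\,\lmax(R)^{1/2}\le1,\qquad \fl\Xi\le C(\kappa,\epsilon).
\end{align*}
\end{theorem}

We call such a $W$ a \emph{flat whitening matrix}. It does not depend on $k$, and the upper bounds in (ii) and (iii) below come from it.

\begin{theorem}\label{minimax}
\begin{itemize}
\item[(i)] For $1\le k\le N$, \ $\sup_{R\in\cR}K_k(R^{-1/2})\asymp\sqrt k$.
\item[(ii)] For $1\le k\le N$,
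\begin{align}\label{rate}
\sup_{R\in\cR}\ \inf_{W\in\cW(R)}K_k(W)\asymp1+\frac k{\sqrt N}.
\end{align}
\item[(iii)] If $k\to\infty$ and $k=o(\sqrt N)$, the left side of \eqref{rate} tends to $\sqrt\kappa$.
\end{itemize}
\end{theorem}

\subsection{Max-type test}

Write $L=\log N$. Limits are taken as $N,T\to\infty$, under the following conditions.
\begin{itemize}
\item[(C1)] In \eqref{model}, the errors $\varepsilon_t$ are independent $N(0,\Sigma)$ vectors and $R\in\cR$. The factors are nonrandom, $p$ is fixed, the design with intercept has full column rank, and $L^3=o(T)$.
\item[(C2)] The symmetric matrix $\hat R$ is a function of the least squares residuals, and $\|\hat R-R\|=o_p(1/L)$.
\end{itemize}
Condition (C2) allows $\hat R=R$. It also holds whenever a symmetric, residual-based estimator of $R^{-1/2}$ satisfies Assumption (A4) of \citet{ZZFW}, which requires the same rate in the stronger $L_1$ norm.

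Let $d_T\le T$ be the residual sum of squares from regressing a vector of ones on the factors. Then $\mu_i=\sqrt{d_T}\,\alpha_i/\sigma_{ii}^{1/2}$ is the $i$th alpha measured in standard errors. The alternatives of interest are
\begin{align*}
\cA(k,b)=\{\mu:\ \mu\text{ is $k$-sparse and }|\mu|_\infty\ge b\sqrt{2L}\}.
\end{align*}
For a matrix $W$, put
\begin{align*}
M_W=|W\mathbf t|_\infty^2-2L+\log L .
\end{align*}
The test of level $\gamma\in(0,1)$ rejects when $M_W$ exceeds the $1-\gamma$ quantile of $F(x)=\exp(-\pi^{-1/2}e^{-x/2})$.

\begin{theorem}\label{upper}
Assume (C1) and (C2). Fix $0<\epsilon<1$ and $b_0>1/(1-\epsilon)$. There is a matrix $\hat W$, depending only on $\hat R$, $\kappa$ and $\epsilon$, with the following properties.
\begin{itemize}
\item[(i)] Under $H_0$, $P(M_{\hat W}\le x)\to F(x)$ for every $x$.
\item[(ii)] For any $k\le N$, the power tends to one uniformly on $\cA\{k,C(1+k/\sqrt N)\}$.
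\item[(iii)] If $k=o(\sqrt N)$, the power tends to one uniformly on $\cA\{k,b_0\lmax(R)^{1/2}\}$.
\end{itemize}
There is also a matrix $\hat W$, depending in addition on an independent random seed, for which (i) holds and (iii) holds for all $k=o(N)$.
\end{theorem}

We turn to lower bounds. A sequence of alternatives is \emph{invisible} to a statistic if the statistic differs by $o_p(1)$ from the value that it takes with the same errors and $\alpha=0$. If the alternatives are invisible to $M_W$ for $W\in\cW(R)$, the power tends to the level $\gamma$.

\begin{theorem}\label{lower}
Assume (C1) and $2\le k\le N^r$ for a fixed $r<1$. Let $b=b_N>0$ satisfy $b^2L^3=o(T)$. There is $c=c(\kappa,r)>0$ such that in each case below one can choose $R\in\cR$ with the following property. For every indicated sequence of nonrandom matrices $W$, some sequence $\mu\in\cA(k,b)$ is invisible to $M_W$.
\begin{itemize}
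\item[(i)] $W=R^{-1/2}$, and $b\le c\sqrt k$.
\item[(ii)] $W\in\cW(R)$ is arbitrary, and $b\le c(1+k/\sqrt N)$.
\item[(iii)] $W\in\cW(R)$ is arbitrary, $k\to\infty$, and $b<\sqrt\kappa$ is fixed.
\end{itemize}
In case (iii), if $W\in\cW(R)$ is instead random and independent of the data, the infimum of the power over $\cA(k,b)$ has upper limit less than one.
\end{theorem}

Say that a nonrandom rule $R\mapsto W(R)\in\cW(R)$ \emph{succeeds at $b$} if its power tends to one uniformly over $R\in\cR$ and $\mu\in\cA(k,b)$.

\begin{coro}\label{cor}
Assume (C1), with $R$ known, $k\to\infty$ and $k\le N^r$ for a fixed $r<1$.
\begin{itemize}
\item[(i)] The symmetric root succeeds at no constant $b$.
\item[(ii)] Some rule succeeds at some constant $b$ if and only if $k=O(\sqrt N)$. When $k=o(\sqrt N)$, the infimum of these constants is $\sqrt\kappa$.
\item[(iii)] If $kL^3=o(T)$, the smallest order of $b$ at which the symmetric root succeeds is $\sqrt k$, and the smallest at which some rule succeeds is $1+k/\sqrt N$.
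\end{itemize}
\end{coro}

Jensen's inequality gives $(R^{-1/2})_{ii}\ge1$. Hence Theorem~2 of \citet{ZZFW} would give power tending to one whenever $|\mu|_\infty\ge3\sqrt{2L}$ and $r<1/4$. Our example for part (i) has exactly $k$ nonzero alphas and contradicts this. Their additional Assumption (A6), which bounds $\|R^{1/2}\|_{L_1}$ and is not made in that theorem, would exclude the example, since $K_k(R^{-1/2})\le\|R^{1/2}\|_{L_1}$.

For comparison, the unwhitened test has power tending to one on $\cA(k,b)$ for every $k$ and every $b>1$, because a single $t$-ratio crosses the threshold. When $1\ll k\ll\sqrt N$, even the best whitening therefore needs $\kappa$ times as much squared signal in the worst case.

\subsection{Adaptive test}

\citet{ZZFW} combine the max-type statistic with the sum-type statistic $T_{\rm PY}$ of \citet{PY} by Fisher's method. We need only the fact that $T_{\rm PY}$ is $N^{-1/2}|\mathbf t|_2^2$ minus a constant, divided by a function of the residuals that is at least one. The next result shows that the hidden alternatives survive both this combination and the estimation of $W$.

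\begin{theorem}\label{adaptive}
In Theorem~\ref{lower}, let $b$ be fixed and $W$ nonrandom. In case (ii), assume also that $k/(\sqrt NL)\to\infty$. Let $\hat W$ be any function of the residuals with $\|\hat W-W\|_{L_1}=o_p(1/L)$. Then the alternatives can be chosen invisible to both $M_{\hat W}$ and $T_{\rm PY}$.
\end{theorem}

Thus, whenever the pair $(T_{\rm PY},M_{\hat W})$ has a limit law under $H_0$, it has the same limit law under these alternatives, and so does the Fisher combination.

\section{Examples}

Three correlation models give the three lower bounds. Put $\rho=1-1/\kappa$, so that $[1-\rho,1+\rho]\subset[1/\kappa,\kappa]$.

\begin{itemize}
\item[(1)] Model 1. Let $u=(k-1)^{-1/2}(e_2+\dots+e_k)$ and
\begin{align*}
R=I+\rho(e_1u^\top+ue_1^\top).
\end{align*}
The first security is correlated with an equally weighted portfolio of $k-1$ others. After symmetric whitening, small alphas in the portfolio can cancel a large alpha of the first security.

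\item[(2)] Model 2. Let $H$ be symmetric, with zero diagonal and other entries $\pm N^{-1/2}$, such that
\begin{align}\label{H}
\|H\|_{[s]}\le C_0(s/N)^{1/4},\qquad 1\le s\le N,
\end{align}
where $C_0$ is an absolute constant. By Hoeffding's inequality and Lemma~\ref{net} below, independent random signs above the diagonal satisfy \eqref{H} with probability tending to one. Put $R=I+(\rho/C_0)H$.

\item[(3)] Model 3. Fix $\delta>0$ and let $m=\lceil\kappa+1\rceil$. Choose $\ell\times\ell$ orthogonal matrices $U_1,\dots,U_m$ with $\|U_iU_j^\top\|_{\max}\le\delta$ for $i\ne j$. Independent Haar matrices have this property with positive probability once $\ell$ is large. The matrix $\Pi$ with blocks $U_iU_j^\top/m$ is an orthogonal projection of order $n=m\ell$. Its diagonal entries are $1/m$, and its other entries are at most $\delta$ in absolute value. Put
\begin{align*}
R=\Big\{\kappa\Pi+\frac{m-\kappa}{m-1}(I_n-\Pi)\Big\}\oplus I_{N-n}.
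\end{align*}
This matrix has unit diagonal, and $m\ge\kappa+1$ ensures that $R\in\cR$. The block size $n$ does not depend on $N$.
\end{itemize}

\section{Conclusion}

We have found the exact order of the worst-case loss caused by whitening a sparse signal, both for the symmetric root and for the best whitening matrix. For the latter we have also found the exact constant when $1\ll k\ll\sqrt N$. In the Gaussian factor model, these results show that the sparsity exponent $1/4$ in \citet{ZZFW} can be raised to $1/2$, and no further with a nonrandom whitening matrix, provided that the symmetric root is replaced.

Several questions remain. Our positive results for tests use Gaussian errors, through the independence of the intercept estimates and the residuals. Theorem~\ref{flat} is proved by random choices, and we give no efficient deterministic algorithm. Finally, the symmetric root gains power on random supports, and it would be useful to know how much of that gain is compatible with a bounded worst-case loss.

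\section{Appendix}

\subsection{Some useful lemmas}

Lipschitz constants of functions of matrices refer to the Frobenius norm. We use Gaussian concentration and its analogue on $SO(n)$ \citep[Theorem 5.17]{Meckes}: if $U$ is Haar distributed on $SO(n)$, $n\ge4$, and $f$ is $1$-Lipschitz, then
\begin{align}\label{haar}
P\{|f(U)-\mathbb Ef(U)|>u\}\le2e^{-cnu^2},\qquad u>0,
\end{align}
with an absolute constant $c$. We also use the fact that any subset of the unit ball of $\mathbb R^s$ contains a $\delta$-net of itself with at most $(1+2/\delta)^s$ points. The first lemma is standard.

\begin{lemma}\label{net}
Let $A$ be a random $N\times N$ matrix with $P(|x^\top Ay|>u)\le2e^{-c_0Nu^2}$ for all unit vectors $x,y$ and all $u>0$. With probability at least $1-1/N$,
\begin{align*}
\|A\|_{[s]}\le C\{s\log(eN/s)/N\}^{1/2}\le C'(s/N)^{1/4}\qquad\text{for all }1\le s\le N,
\end{align*}
where $C,C'$ depend only on $c_0$.
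\end{lemma}

\proof Take a $1/4$-net of the unit sphere on each support of size $s$. Their union has at most $(9eN/s)^s$ points, and $\|A\|_{[s]}$ is at most twice the maximum of $|x^\top Ay|$ over pairs of these points. For large $C$, the union bound gives a failure probability of at most $2\exp\{-2s\log(eN/s)\}\le N^{-2}$ for each $s$. \done

The next lemma says that clipping a concentrated random matrix at a constant multiple of $N^{-1/2}$ changes it little in spectral norm.

\begin{lemma}\label{clip}
Let $A$ be a random $N\times N$ matrix with $P\{|f(A)|>u\}\le2e^{-c_0Nu^2}$ for every odd $1$-Lipschitz function $f$ and all $u>0$. There are $C,N_0$, depending only on $c_0$, such that for $N\ge N_0$ and $0<\eta\le1$, with probability at least $1/2$,
\begin{align*}
A=\Xi+E,\qquad\fl\Xi\le C\eta^{-1/2},\qquad\|E\|\le C\eta .
\end{align*}
\end{lemma}

\proof Let $\lambda=C_1\eta^{-1/2}$, with $C_1$ to be chosen. Obtain $\Xi=\Xi(A)$ by clipping each entry of $A$ to $[-\lambda/\sqrt N,\lambda/\sqrt N]$, and put $E=E(A)=A-\Xi(A)$. Both maps are odd and $1$-Lipschitz in each entry. Thus, with probability at least $1-3/N$, the conclusion of Lemma~\ref{net} holds for $A$, $\Xi$ and $E$. Call this event $\mathcal E$. On $\mathcal E$ the bound for $\fl\Xi$ holds.

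Suppose that $\mathcal E$ occurs and that a row or column of $E$ has $j\ge1$ nonzero entries. Then
\begin{align*}
\lambda\sqrt{j/N}\le\|A\|_{[j]}\le C\{j\log(eN/j)/N\}^{1/2}.
\end{align*}
Hence $j\le eN\exp(-\lambda^2/C^2)\le\eta^6N$ if $C_1$ is large enough. Let $\mathcal G$ be the set of matrices $B$ for which $E(B)$ has at most $\eta^6N$ nonzero entries in each row and column. We have shown that $A\in\mathcal G$ on $\mathcal E$. If $\eta^6N<1$, then $E=0$ on $\mathcal E$ and we are done.

Otherwise put $s=\lceil\eta^4N\rceil\le2\eta^4N$ and $\mathcal Y=\{y:|y|_2\le1,\ |y|_\infty\le s^{-1/2}\}$. Fix a unit vector $x$ and $y\in\mathcal Y$. For $B,B'\in\mathcal G$, the matrix $E(B)-E(B')$ has at most $2\eta^6N$ nonzero entries per row. The Cauchy--Schwarz inequality on its support gives
\begin{align*}
|x^\top\{E(B)-E(B')\}y|\le(2\eta^6N/s)^{1/2}\|B-B'\|_F\le\sqrt2\,\eta\|B-B'\|_F .
\end{align*}
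Extend $B\mapsto x^\top E(B)y$ from $\mathcal G$ to a function $g$ on all matrices with the same Lipschitz constant. Since $\mathcal G=-\mathcal G$, the odd function $\{g(B)-g(-B)\}/2$ is also such an extension. Therefore
\begin{align*}
P(A\in\mathcal G,\ |x^\top Ey|>C_2\eta)\le2\exp(-c_0C_2^2N/2).
\end{align*}
Take a union bound over $x$ in a $1/2$-net of the sphere and $y$ in a $1/8$-net of $\mathcal Y$, and repeat the argument for $E^\top$. There are at most $85^N$ pairs. For large $C_2$, on $\mathcal E$ and outside an event of probability $e^{-N}$, we obtain
\begin{align*}
\max(|Ey|_2,|E^\top y|_2)\le2C_2\eta+\|E\|/8\qquad\text{for all }y\in\mathcal Y .
\end{align*}
Now split any unit vectors as $x=x'+x''$ and $y=y'+y''$, where $x',y'$ keep the $s$ entries of largest absolute value. Then $x'',y''\in\mathcal Y$, and $x^\top Ey=x'^\top Ey'+x^\top Ey''+x''^\top Ey'$. It follows that
\begin{align*}
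\|E\|\le\|E\|_{[s]}+4C_2\eta+\|E\|/4 .
\end{align*}
Finally, $\|E\|_{[s]}\le C'(s/N)^{1/4}\le C\eta$ on $\mathcal E$. \done

We next imitate a contraction $e^{-D}$ by an orthogonal matrix of the same order.

\begin{lemma}\label{rot}
Let $\Lambda\ge2$, $0<h\le1$ and $N\ge N_0(\Lambda)$. Let $D$ be a symmetric $N\times N$ matrix with eigenvalues in $[h/\Lambda,\Lambda h]$.
\begin{itemize}
\item[(a)] If $\|W\|\le\Lambda$ and $0<\epsilon<1$, there is an orthogonal matrix $O$ with
\begin{align*}
OW=e^{-D}W+\Xi+E,\qquad\fl\Xi\le C(\Lambda,\epsilon)h^{1/4},\qquad\|E\|\le\epsilon h .
\end{align*}
\item[(b)] There is a random orthogonal matrix $O$ with $\mathbb EO=e^{-D}$ and $\var(x^\top Oy)\le C(\Lambda)|x|_2^2|y|_2^2/N$ for all $x,y$.
\end{itemize}
\end{lemma}

\proof We first show that
\begin{align}\label{dec}
D=\sum_{l\ge1}\tau_l\Pi_l,\qquad\sum_l\tau_l\le Ch,\qquad\sum_l\tau_l^{1/4}\le Ch^{1/4},
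\end{align}
where $0<\tau_l\le1$ and the $\Pi_l$ are commuting orthogonal projections whose ranks are multiples of four and at least $N/(2\Lambda^2)$.

Work in an eigenbasis of $D$, with eigenvalues $D_i$. Put $\tau=h/(8\Lambda)$, $n_i=\lfloor D_i/\tau\rfloor-1$ and $m=\max_in_i$. Then $7\le n_i\le m\le8\Lambda^2$. List the indices in order, repeating $i$ exactly $n_i$ times, and deal this list cyclically into $m$ sets. No set receives an index twice, and each has at least $\lfloor7N/(8\Lambda^2)\rfloor$ elements. Remove at most three elements from each set to make its size a multiple of four. For large $N$, this can be done without removing any index from two sets. Let $\Pi_1,\dots,\Pi_m$ be the coordinate projections onto these sets. The eigenvalues of $D-\tau(\Pi_1+\dots+\Pi_m)$ lie in $[\tau,3\tau]$. This remainder satisfies the hypothesis of the lemma with $h$ replaced by $2\tau=h/(4\Lambda)$. Repeating the step in the same basis proves \eqref{dec}.

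Let $r_l$ be the rank of $\Pi_l$. On the range of $\Pi_l$, let $J_l=UJ_*U^\top$, where $U$ is Haar distributed on $SO(r_l)$ and $J_*$ is the direct sum of $r_l/2$ planar rotations by a right angle. Set $J_l=0$ on the orthogonal complement. Then $J_l^\top=-J_l$ and $J_l^2=-\Pi_l$. Changing one sign in each plane conjugates $J_*$ to $-J_*$, and has determinant one because $4$ divides $r_l$. Hence $J_l$ and $-J_l$ have the same law. Put
\begin{align*}
X_l=e^{-\tau_l\Pi_l},\qquad\sigma_l=(1-e^{-2\tau_l})^{1/2}\le\sqrt{2\tau_l},\qquad O_l=X_l+\sigma_lJ_l .
\end{align*}
Each $O_l$ is orthogonal, and $\sum_l\|O_l-I\|<\infty$. Thus $O=\lim_nO_n\cdots O_1$ exists and is orthogonal. With $X_{>l}=\prod_{j>l}X_j$ and $O_{<l}=O_{l-1}\cdots O_1$, telescoping gives
\begin{align}\label{tele}
O=e^{-D}+\sum_l\sigma_lX_{>l}J_lO_{<l}.
\end{align}

For (b), take the $J_l$ independent. The terms of the sum in \eqref{tele} are martingale differences. For fixed $y$, the vector $J_ly$ is uniform on a sphere of radius $|\Pi_ly|_2$ in a space of dimension $r_l-1$. So $\mathbb E(x^\top J_ly)^2\le|x|_2^2|y|_2^2/(r_l-1)$, and (b) follows from $\sum_l\sigma_l^2\le C$.

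For (a), choose the $J_l$ one at a time. When $J_1,\dots,J_{l-1}$ have been fixed, $A_l=X_{>l}J_lO_{<l}W$ is a $2\Lambda$-Lipschitz function of $U$ and has a symmetric law. Odd functions of $A_l$ have mean zero, so by \eqref{haar} it satisfies the hypothesis of Lemma~\ref{clip} with $c_0=c_0(\Lambda)$. Apply that lemma with $\eta_l=\epsilon'\sqrt{\tau_l}$, where $0<\epsilon'\le1$, and fix a value of $J_l$ for which $A_l=\Xi_l+E_l$ obeys its bounds. Then
\begin{align*}
\sum_l\sigma_l\fl{\Xi_l}\le C\epsilon'^{-1/2}\sum_l\tau_l^{1/4},\qquad\sum_l\sigma_l\|E_l\|\le C\epsilon'\sum_l\tau_l .
\end{align*}
Take $\epsilon'$ small and use \eqref{dec} and \eqref{tele}. \done

The following lemma converts a dense hidden signal into a sparse one.

\begin{lemma}\label{sparse}
Let $W$ be a nonzero $N\times N$ matrix, $y\in\mathbb R^N$ and $k\ge8$. There is a $k$-sparse vector $y'$ with
\begin{align*}
|y'-y|_\infty\le16|y|_1/k,\qquad|W(y'-y)|_\infty\le32\|W\|\,|y|_1/k .
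\end{align*}
\end{lemma}

\proof Suppose that $y$ has $n>k$ nonzero entries, and put $\lambda=2|y|_1/n$. The set $J=\{j:0<|y_j|\le\lambda\}$ has at least $n/2\ge4$ elements. Consider the vectors $\Delta$ supported on $J$ that satisfy
\begin{align*}
|\Delta_j|\le|y_j|\quad(j\in J),\qquad\sum_{j\in J}\mathrm{sign}(y_j)\Delta_j=0,\qquad|W\Delta|_\infty\le2\|W\|\lambda .
\end{align*}
They form a bounded symmetric polytope containing zero. At a vertex, at least $|J|$ constraints are tight. Since $|W\Delta|_2^2\le\|W\|^2\lambda^2|J|$, at most $|J|/4$ of them come from rows of $W$. Hence $|\Delta_j|=|y_j|$ for at least $3|J|/4-1\ge|J|/2$ indices in $J$. After replacing $\Delta$ by $-\Delta$ if necessary, $\Delta_j=-y_j$ for at least $|J|/4\ge n/8$ of them.

The vector $y+\Delta$ therefore has at most $7n/8$ nonzero entries, and it has the same $\ell_1$ norm as $y$. Repeat until the vector is $k$-sparse. The successive values of $n$ exceed $k$ and decrease geometrically, so their reciprocals sum to at most $8/k$. Adding the bounds on $|\Delta|_\infty$ and $|W\Delta|_\infty$ completes the proof. \done

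The last lemma connects these matrix results with testing. Under (C1), least squares theory gives
\begin{align*}
\mathbf t=S^{-1}(\mu+z),\qquad S=\mathrm{diag}(s_1,\dots,s_N),\qquad s_i=|G_i|_2/\sqrt v .
\end{align*}
Here $v=T-p-1$, and $G_i$ is the $i$th row of an $N\times v$ matrix $G$ with independent $N(0,R)$ columns. The residuals are functions of $G$ that do not involve $\alpha$, and $z\sim N(0,R)$ is independent of $G$.

\begin{lemma}\label{test}
Assume (C1). Let $\hat W$ be a function of the residuals and of an independent seed, with $\|\hat WR\hat W^\top-I\|=o_p(1/L)$.
\begin{itemize}
\item[(a)] Under $H_0$, $M_{\hat W}$ has limit law $F$.
\item[(b)] If $|\hat WS^{-1}\mu|_\infty\ge u\sqrt{2L}$ with probability tending to one, for a fixed $u>1$, then the power tends to one.
\item[(c)] Let $W\in\cW(R)$ be nonrandom. Suppose that $|W\mu|_\infty\le u\sqrt{2L}$ and $|\mu|_2^2\le N^{r'}$, where $u,r'>0$ are fixed and $u+\sqrt{r'}<1$. If $|\mu|_\infty^2L^2=o(T)$, then $\mu$ is invisible to $M_W$.
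\end{itemize}
\end{lemma}

\proof Gaussian concentration gives $\|S^{-1}-I\|=O_p(\sqrt{L/T})=o_p(1/L)$. Given $G$ and the seed, $\hat WS^{-1}z$ is a centered Gaussian vector whose covariance matrix $V$ satisfies $\|V-I\|=o_p(1/L)$. Write it as $V^{1/2}\zeta$, with $\zeta\sim N(0,I)$ independent of $G$ and the seed. A conditional union bound gives
\begin{align}\label{coup}
|\hat WS^{-1}z-\zeta|_\infty=O_p(\|V-I\|\sqrt L)=o_p(L^{-1/2}).
\end{align}
An error of this size changes a squared maximum of order $L$ by $o_p(1)$. Thus (a) follows from the classical limit for independent normal variables. In (b), the first index that attains $|\hat WS^{-1}\mu|_\infty$ is independent of $\zeta$. The noise in that coordinate is therefore $O_p(1)$, which proves (b).

For (c), let $g_j=1/\max(s_j,1/2)$. With probability tending to one, $g_j=1/s_j$ for all $j$. The $g_j$ have a common mean $\bar g\to1$. Write $G=R^{1/2}G_0$ with $G_0$ standard Gaussian. The rows of $W$ have norm at most $\sqrt\kappa$, so $\sum_jW_{ij}\mu_jg_j$ is a $C|\mu|_\infty/\sqrt T$-Lipschitz function of $G_0$. Hence
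\begin{align}\label{stud}
|WS^{-1}\mu-\bar gW\mu|_\infty=O_p(|\mu|_\infty\sqrt{L/T})=o_p(L^{-1/2}).
\end{align}
The set $B=\{i:|(W\mu)_i|>1/L\}$ has at most $\kappa N^{r'}L^2$ elements, so $\max_{i\in B}|\zeta_i|\le\{\sqrt{r'}+o_p(1)\}\sqrt{2L}$. On the other hand, $\max_{i\notin B}|\zeta_i|=\{1+o_p(1)\}\sqrt{2L}$. Since $u+\sqrt{r'}<1$, \eqref{coup} and \eqref{stud} show that $|W\mathbf t|_\infty^2=\max_{i\notin B}\zeta_i^2+o_p(1)$, both with mean $\mu$ and with mean zero. \done

\subsection{Proof of Theorem \ref{flat}}

For bounded $N$ we may take $W=R^{-1/2}$ and enlarge $C$, so let $N$ be large. The set $\cW(R)$ is closed and is invariant under left multiplication by orthogonal matrices. Its elements satisfy $\|W\|\le\sqrt\kappa$ and $\|W^{-1}\|\le\sqrt\kappa$.

Let $\delta=\epsilon/(6\sqrt\kappa)$ and $h_j=2^{-j}\delta$. We construct matrices
\begin{align}\label{ind}
W_j=a_jI+\Xi_j+E_j\in\cW(R),\qquad\|E_j\|\le h_j .
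\end{align}
Put $a_0=e^{-\delta}\lmax(R)^{-1/2}$, and define $D$ by $e^{-D}=a_0R^{1/2}$. Its eigenvalues lie in $[\delta,\delta+\log\kappa]$. Lemma~\ref{rot}(a), with $h=1$ and $W=R^{-1/2}$, gives \eqref{ind} for $j=0$ with $\fl{\Xi_0}\le C(\kappa,\epsilon)$.

Given \eqref{ind}, put $\theta_j=1-2\sqrt\kappa h_j$ and
\begin{align*}
X=\theta_j(a_jI+\Xi_j)W_j^{-1}=\theta_j(I-E_jW_j^{-1}).
\end{align*}
The singular values of $X$ lie in $[1-3\sqrt\kappa h_j,\,1-\sqrt\kappa h_j]$, and $3\sqrt\kappa h_j\le1/2$. Its polar decomposition is therefore $X=e^{-D}Q$, where $Q$ is orthogonal and $D$ is symmetric with eigenvalues in $[\sqrt\kappa h_j,6\sqrt\kappa h_j]$. Apply Lemma~\ref{rot}(a) to $D$ and $QW_j$, with $\Lambda=6\sqrt\kappa$, $h=h_j$ and $1/2$ in place of $\epsilon$. We obtain
\begin{align*}
W_{j+1}:=OQW_j=\theta_j(a_jI+\Xi_j)+\Xi+E,\qquad\fl\Xi\le Ch_j^{1/4},\qquad\|E\|\le h_{j+1}.
\end{align*}
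This is \eqref{ind} for $j+1$, with $a_{j+1}=\theta_ja_j$ and $\Xi_{j+1}=\theta_j\Xi_j+\Xi$.

Both $\sum_jh_j$ and $\sum_jh_j^{1/4}$ are finite. Hence $a_j\to a$, $\Xi_j\to\Xi_\infty$ and $E_j\to0$, with $\fl{\Xi_\infty}\le C(\kappa,\epsilon)$ and $aI+\Xi_\infty\in\cW(R)$. Finally,
\begin{align*}
1\ge a\,\lmax(R)^{1/2}=e^{-\delta}\prod_j\theta_j\ge1-\delta-4\sqrt\kappa\,\delta\ge1-\epsilon .
\end{align*}
\done

\subsection{Proof of Theorem \ref{minimax}}

\paragraph{Upper bounds.} Let $x$ be $k$-sparse. For the symmetric root,
\begin{align*}
\kappa^{-1/2}|x|_2^2\le x^\top R^{-1/2}x\le\sqrt k\,|x|_2|R^{-1/2}x|_\infty ,
\end{align*}
so $K_k(R^{-1/2})\le\sqrt{\kappa k}$.

Now let $W=aI+\Xi$ be given by Theorem~\ref{flat}, with $\fl\Xi\le C_*$. Then
\begin{align}\label{basic}
a|x|_\infty\le|Wx|_\infty+C_*N^{-1/2}|x|_1 .
\end{align}
If $k=o(\sqrt N)$, the inequality $|x|_1\le k|x|_\infty$ gives
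\begin{align}\label{const}
K_k(W)\le\frac{1+o(1)}a\le\frac{1+o(1)}{1-\epsilon}\,\lmax(R)^{1/2},
\end{align}
uniformly in $R$. As $\epsilon$ is arbitrary, this is the upper bound in (iii).

For (ii), first suppose that $C_*(k/N)^{1/4}\le a/2$. Then $\|\Xi\|_{[k]}\le a/2$, and
\begin{align*}
\frac a{2k}|x|_1^2\le\frac a2|x|_2^2\le x^\top Wx\le|x|_1|Wx|_\infty .
\end{align*}
Thus $|x|_1\le(2k/a)|Wx|_\infty$, and \eqref{basic} gives
\begin{align}\label{order}
K_k(W)\le C(1+k/\sqrt N).
\end{align}
In the remaining case $k\ge cN$, and \eqref{order} follows from $|x|_\infty\le\sqrt\kappa|Wx|_2\le\sqrt{\kappa N}|Wx|_\infty$.

\paragraph{Lower bound in (i).} The vector $e_1$ shows that $K_k(W)\ge\kappa^{-1/2}$ for all $k$ and all $W\in\cW(R)$. This settles $k=1$. For $k\ge2$, use Model 1. There
\begin{align*}
R^{1/2}u=c_+u+c_-e_1,\qquad c_\pm=(\sqrt{1+\rho}\pm\sqrt{1-\rho})/2>0 .
\end{align*}
A multiple $x$ of this vector has exactly $k$ nonzero entries and satisfies
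\begin{align}\label{B1}
|x|_\infty=1,\qquad|R^{-1/2}x|_\infty\le C/\sqrt k,\qquad|x|_2\le C .
\end{align}

\paragraph{Lower bound in (ii).} By the bound $K_k(W)\ge\kappa^{-1/2}$, we may assume that $k\ge C_1\sqrt N$ for a large constant $C_1\ge8$. In particular $N\ge C_1^2$. Use Model 2, and let $W\in\cW(R)$. The columns $w_1,\dots,w_N$ of $W^{-1}$ satisfy $\sum_jw_jw_j^\top=R$ and $|w_j|_2\le\sqrt\kappa$. Hence
\begin{align}\label{trace}
\sum_jw_j^\top Hw_j=\tr(HR)=\rho(N-1)/C_0 .
\end{align}
Split $w_j=w_j'+w_j''$, where $w_j'$ keeps the $s$ entries of largest absolute value. Then $|w_j''|_2\le|w_j|_1/\sqrt s$. By \eqref{H},
\begin{align*}
w_j^\top Hw_j=w_j'^\top Hw_j'+w_j''^\top H(w_j+w_j')\le C_0\kappa(s/N)^{1/4}+2C_0\sqrt{\kappa/s}\,|w_j|_1 .
\end{align*}
Take $s=\lfloor c_1N\rfloor$, with $c_1$ so small that the first term is at most $\rho/(4C_0)$. Comparison with \eqref{trace} gives $\sum_j|w_j|_1\ge c_2N^{3/2}$. Some row of $W^{-1}$ therefore has $\ell_1$ norm at least $c_2\sqrt N$. Let $\xi\in\{-1,1\}^N$ be the signs of that row, and put $y=W^{-1}\xi$. Then
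\begin{align*}
|y|_\infty\ge c_2\sqrt N,\qquad|Wy|_\infty=1,\qquad|y|_2\le\sqrt{\kappa N},\qquad|y|_1\le\sqrt\kappa N .
\end{align*}
Lemma~\ref{sparse} gives a $k$-sparse $y'$ with $|y'-y|_\infty\le16\sqrt\kappa N/k$ and $|Wy'|_\infty\le CN/k$. For large $C_1$, we have $|y'|_\infty\ge c_2\sqrt N/2$. Also $|y'|_2\le|y|_2+\sqrt k|y'-y|_\infty\le CN/\sqrt k$. Thus $x=y'/|y'|_\infty$ is $k$-sparse and
\begin{align}\label{B2}
|x|_\infty=1,\qquad|Wx|_\infty\le C\sqrt N/k,\qquad|x|_2^2\le CN/k .
\end{align}

\paragraph{Lower bound in (iii).} Use Model 3, and pad $\Pi$ with zeros to order $N$. For $W\in\cW(R)$ we have $\Pi W^\top W\Pi=\Pi R^{-1}\Pi=\Pi/\kappa$. The rows $v_j$ of $W\Pi$ therefore satisfy
\begin{align*}
\Pi v_j=v_j,\qquad|v_j|_2^2\le1/\kappa,\qquad\sum_j|v_j|_2^2=n/(m\kappa).
\end{align*}
Put $\omega_i=|W\Pi e_i|_\infty$ for $i\le n$. We claim that $m^2\omega_i^2\le(1+m^3\delta)/\kappa$ for some $i$.

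We may suppose that $\omega_i^2>1/(m^2\kappa)$ for every $i$. Assign each $i\le n$ to a row $j$ with $|v_j(i)|=\omega_i$, and let $I_j$ be the set assigned to row $j$. The bound on $|v_j|_2$ forces $|I_j|\le m^2$. The principal submatrix of $\Pi$ on $I_j$ thus has norm at most $1/m+m^2\delta$. Since $v_j=\Pi v_j$,
\begin{align*}
\sum_{i\le n}\omega_i^2=\sum_j\sum_{i\in I_j}v_j(i)^2\le\Big(\frac1m+m^2\delta\Big)\sum_j|v_j|_2^2=\frac{n(1+m^3\delta)}{m^2\kappa}.
\end{align*}
This proves the claim. Hence one of the $n$ fixed vectors $x=m\Pi e_i$ satisfies
\begin{align}\label{B3}
|x|_\infty=1,\qquad|Wx|_\infty^2\le(1+m^3\delta)/\kappa,\qquad|x|_2^2=m .
\end{align}
It is $k$-sparse as soon as $k\ge n$. Since $\delta$ is arbitrary, (iii) follows. \done

\subsection{Proof of Theorem \ref{upper}}

With probability tending to one, $\hat R$ has eigenvalues in $[1/(2\kappa),2\kappa]$. On this event let $\hat W$ be a matrix given by Theorem~\ref{flat} for $\hat R$, with $2\kappa$ in place of $\kappa$. The admissible matrices form a compact set, and we take the lexicographically first. Off this event put $\hat W=I$. Since $\hat WR\hat W^\top-I=\hat W(R-\hat R)\hat W^\top$ on the event, Lemma~\ref{test}(a) gives (i).

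If $\mu$ is $k$-sparse, so is $x=S^{-1}\mu$, and $|x|_\infty=\{1+o_p(1)\}|\mu|_\infty$. Parts (ii) and (iii) now follow from \eqref{order}, \eqref{const} and Lemma~\ref{test}(b). The argument applies to every sequence of alternatives, so the convergence is uniform.

For the last assertion, put $a=(1-\epsilon)\lmax(\hat R)^{-1/2}$ and apply Lemma~\ref{rot}(b) with $e^{-D}=a\hat R^{1/2}$. The matrix $\hat W=O\hat R^{-1/2}$ whitens $\hat R$, so (i) holds as before. Given the residuals, $\hat W$ has mean $aI$. If $|x_i|=|x|_\infty$, then
\begin{align*}
(\hat Wx)_i=ax_i+O_p(|x|_2/\sqrt N)=ax_i\{1+O_p(\sqrt{k/N})\}.
\end{align*}
Lemma~\ref{test}(b) applies when $k=o(N)$. \done

\subsection{Proof of Theorem \ref{lower} and Corollary \ref{cor}}

In each case take $\mu=b\sqrt{2L}\,x$, where $x$ is the vector in \eqref{B1}, \eqref{B2} or \eqref{B3}, respectively. In case (ii) with $k<C_1\sqrt N$, take $x=e_1$. The condition $|\mu|_\infty^2L^2=o(T)$ of Lemma~\ref{test}(c) holds by assumption.

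In cases (i) and (ii), we have $|W\mu|_\infty\le Cc\sqrt{2L}$ and $|\mu|_2^2\le CkL$. Take $r'=(1+r)/2$, and choose $c$ so that $Cc+\sqrt{r'}<1$. In case (iii), choose $\delta$ so that $u=b\{(1+m^3\delta)/\kappa\}^{1/2}<1$. Since $|\mu|_2^2=O(L)$, we may take $r'$ arbitrarily small. Lemma~\ref{test}(c) now gives invisibility in all three cases.

Case (iii) holds for every sequence of matrices $W\in\cW(R)$, and it uses only $n$ possible alternatives, which do not depend on $W$. Thus, uniformly in $W$, the average power over these $n$ alternatives is at most $1-(1-\gamma)/n+o(1)$. Integrating over a random $W$ proves the last assertion.

The negative statements of Corollary~\ref{cor} follow from Theorem~\ref{lower}. In part (ii), if $k/\sqrt N$ is unbounded, apply it along a subsequence on which $k/\sqrt N\to\infty$. In part (iii), note that $1+k/\sqrt N\le2\sqrt k$. The positive statements follow from Theorem~\ref{upper} with $\hat R=R$ and, for the symmetric root, from Theorem~\ref{minimax}(i) and Lemma~\ref{test}(b). \done

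\subsection{Proof of Theorem \ref{adaptive}}

Use the alternatives of the preceding proof. Since $b$ is fixed, $|\mathbf t|_\infty=O_p(\sqrt L)$. Hence $|(\hat W-W)\mathbf t|_\infty=o_p(L^{-1/2})$, and $M_{\hat W}=M_W+o_p(1)$ under both hypotheses. So $\mu$ is invisible to $M_{\hat W}$.

By \eqref{B1} and \eqref{B3}, $|\mu|_2^2=O(L)$ in cases (i) and (iii). By \eqref{B2}, $|\mu|_2^2=O(NL/k)$ in case (ii). In each case $|\mu|_2^2=o(\sqrt N)$. Since $z$ is independent of $S$, the change in $|\mathbf t|_2^2$ caused by $\mu$ is
\begin{align*}
\mu^\top S^{-2}\mu+2\mu^\top S^{-2}z=O_p(|\mu|_2^2+|\mu|_2)=o_p(\sqrt N).
\end{align*}
The denominator of $T_{\rm PY}$ does not depend on $\alpha$ and is at least one. Thus $\mu$ is invisible to $T_{\rm PY}$. \done

\end{document}
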